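# A criterion for the linear convergence of the multi-marginal Sinkhorn algorithm with singular costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note extends Carlier's linear convergence theorem for the multi-marginal Sinkhorn algorithm to unbounded costs, which may take the value $+\infty$. We assume that the cost is bounded from below (or satisfies a weaker uniform integrability condition) and that the marginals of the Gibbs kernel are bounded away from zero. We prove that the iterates then converge linearly in $L^\infty$ if and only if some coupling of the prescribed marginals has the same null sets as the Gibbs measure. For the Coulomb cost and $N$ equal marginals supported on more than $N$ points, this happens exactly when every atom has mass less than $1/N$. For nonnegative pair interactions under a quantitative diluteness condition, we also give an explicit rate.

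**Keywords:** multi-marginal entropic optimal transport, Sinkhorn algorithm, linear convergence, Coulomb cost, hard-core constraints.

**MS Classification:** 45G15, 49M05, 49Q22.

## 1 Introduction

The Sinkhorn algorithm [21] is the standard solver for entropic optimal transport, largely as a result of Cuturi's work [11]. An important use of its multi-marginal version comes from density functional theory, where the cost is the Coulomb repulsion of $N$ particles; see Benamou, Carlier and Nenna [3] and Gerolin, Kausamo and Rajala [16]. The same variational problem is the inverse problem of classical statistical mechanics, for which Chayes, Chayes and Lieb [7] constructed dual potentials. In these applications the cost is unbounded, and for hard spheres it is infinite on a set of positive measure.

For two marginals and a bounded cost, linear convergence follows from a contraction in Hilbert's metric, see Franklin and Lorenz [15]. Conforti, Durmus and Greco [10] and Eckstein [13] treated classes of unbounded costs, and Chizat, Delalande and Vaškevičius [8] obtained much sharper rates for regular data. The scaling of two-marginal integral kernels with zeros was studied by Nussbaum [20] and by Borwein, Lewis and Nussbaum [4]. On finite spaces, a nonnegative tensor can be scaled to given marginals exactly when some tensor with these marginals has the same zero pattern [1, 15]. Convergence is then linear, see Soules [22] and Luo and Tseng [19]. Wang [23] gives the sharp sublinear rate for matrices that are only asymptotically scalable.

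For $N\ge3$ marginals on general spaces and a bounded cost $c$, Di Marino and Gerolin [12] proved convergence. Carlier [5], using the method of Beck and Tetruashvili [2], showed that the dual gap decays linearly, with ratio $1-e^{-(16N-8)\|c\|_\infty}/N$. Kostic, Salzo and Pontil [17] obtained linear rates for greedy variants on finite spaces. Eckstein and Lakhal [14] extended Carlier's argument to general linear constraints, assuming that the iterates are uniformly bounded and that a certain sum of subspaces is closed. For singular costs, boundedness of the iterates is the main difficulty: the pointwise estimate of [5, 12] is lost, and the order-preserving structure of the case $N=2$ is not available either. We know of no earlier linear convergence result for the Coulomb cost with three or more general marginals.

Here we replace the boundedness of $c$ by two assumptions, (H1) and (H2) below. The first holds whenever $c$ is bounded from below, and the second then only says that the first sweep produces bounded potentials. Under these assumptions, Theorem 3.6 shows that the zero-pattern condition is necessary and sufficient for linear convergence, both of the dual gap and of the potentials in $L^\infty$. The condition is automatic if $c$ is finite almost everywhere, even if $c$ is not integrable. The ratio in this theorem comes from a compactness argument and is not explicit.

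Section 4 treats sums of a bounded cost and nonnegative pair interactions. Theorem 4.4 gives linear convergence when, in a suitable sense, each particle excludes a mass at most $a<1/N$, and this threshold is optimal. For $a\le1/(8N)$ it gives an explicit ratio. Theorem 4.5 covers Coulomb and Riesz costs under a condition on the atoms of the marginals only.

## 2 Multi-marginal Sinkhorn algorithm

Let $N\ge2$, let $(X_i,\mathcal F_i,m_i)$, $1\le i\le N$, be probability spaces, and let $(X,m)$ be their product. The product of all factors but the $i$-th is $(X_{-i},m_{-i})$, and $\Pi$ is the set of probability measures on $X$ with marginals $m_1,\dots,m_N$. We view $E^p:=\prod_iL^p(m_i)$ as the $L^p$ space of the disjoint union of the $X_i$, with norm $\|\cdot\|_p$ and distance $\operatorname{dist}_p$. For $h\in E^1$, put
$$\oplus h(x):=\sum_ih_i(x_i),\qquad \ell(h):=\sum_i\int h_i\,dm_i .$$
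We write $\operatorname{osc}f:=\operatorname{ess\,sup}f-\operatorname{ess\,inf}f$.

Let $c:X\to(-\infty,+\infty]$ be measurable. The Gibbs kernel is $K:=e^{-c}$ and the Gibbs measure is $R:=Km$. Integrating $K$ in the remaining variables defines $K_i(x_i)$ and, for $i\ne j$, $K_{ij}(x_i,x_j)$. In Sections 2 and 3 we assume
$$\eta(M):=\max_{i\ne j}\ \operatorname*{ess\,sup}_{x_i}\int\big(K_{ij}(x_i,x_j)-M\big)_+\,dm_j(x_j)\longrightarrow0\quad\text{as }M\to\infty, \tag{H1}$$
$$K_i\ge\kappa\quad m_i\text{-a.e., for some }\kappa>0\text{ and all }i. \tag{H2}$$
Assumption (H1) implies that the $K_i$ are bounded, so $R$ is finite and $\oplus$ is bounded from $E^p$ to $L^p(R)$. Also, for $j\ne i$ and $f\in L^\infty(m_j)$,
$$\int K\,|f(x_j)|\,dm_{-i}\le M\|f\|_1+\eta(M)\|f\|_\infty\qquad m_i\text{-a.e.} \tag{2.1}$$

For $\varphi\in E^\infty$, let $Q_\varphi:=e^{\oplus\varphi}R$. Its $i$-th marginal has density $\rho_i[\varphi]:=\int Ke^{\oplus\varphi}\,dm_{-i}$, and the Schrödinger system reads
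$$\rho_i[\varphi]=1\quad m_i\text{-a.e.},\qquad i=1,\dots,N. \tag{2.2}$$
By a *solution* we always mean a solution of (2.2) in $E^\infty$. The convex functional
$$F(\varphi):=Q_\varphi(X)-\ell(\varphi)$$
has derivative $\sum_i\int h_i(\rho_i[\varphi]-1)\,dm_i$ in the direction $h$, so its minimizers on $E^\infty$ are the solutions. If $\overline\varphi$ is a solution and $h\in E^\infty$, then
$$F(\overline\varphi+h)-F(\overline\varphi)=\int\Phi(\oplus h)\,dQ_{\overline\varphi},\qquad\Phi(u):=e^u-1-u\ge\frac{u^2}{2+|u|}. \tag{2.3}$$
The last inequality is clear for $u\ge0$, and for $u<0$ it amounts to $\tanh(|u|/2)\le|u|/2$.

It is convenient to index the algorithm by single updates. Let $i(s)\in\{1,\dots,N\}$ be congruent to $s$ modulo $N$, and start from $\psi^0=\varphi^0\in E^\infty$. For $s\ge1$, we obtain $\psi^s$ from $\psi^{s-1}$ by adding
$$\xi_s:=-\log\rho_{i(s)}[\psi^{s-1}]$$
to the component $i(s)$. Thus $\rho_{i(s)}[\psi^s]=1$, that is,
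$$e^{-\psi_i^s}=\int Ke^{\sum_{j\ne i}\psi_j^s}\,dm_{-i},\qquad i=i(s), \tag{2.4}$$
and $Q_{\psi^s}$ is a probability measure. The Sinkhorn iterates are $\varphi^t:=\psi^{Nt}$, and we set
$$\delta_t:=F(\varphi^t)-F(\varphi^{t+1}),\qquad\Delta_t:=F(\varphi^t)-\inf_{E^\infty}F .$$
Each $\psi^s$ belongs to $E^\infty$. Conversely, (2.4) shows that $\varphi^1$ cannot be bounded unless (H2) holds.

The iterates of [5] are obtained from $\varphi^t$ by transferring the means of the first $N-1$ components to the last one. This operation is bounded on $E^\infty$ and preserves $F$, so our convergence results apply to them as well.

When $K$ vanishes on a set of positive measure, there may be invariances other than constants summing to zero. They form the space
$$\mathcal N:=\{h\in E^1:\ \oplus h=0\ \ R\text{-a.e.}\}.$$

## 3 Linear convergence

We begin with the decrease of $F$ along the iterations. The reduction of the rate to a variance estimate is in the spirit of [8].

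**Lemma 3.1.** *For $s\ge1$ and $t\ge1$,*
$$F(\psi^{s-1})-F(\psi^s)\ge\|e^{-\xi_s/2}-1\|_2^2=\big\|e^{\oplus\psi^s/2}-e^{\oplus\psi^{s-1}/2}\big\|_{L^2(R)}^2, \tag{3.1}$$
$$\mathcal E_t:=\sum_i\big\|\sqrt{\rho_i[\varphi^t]}-1\big\|_2^2\le\frac{N^2}2\,\delta_t. \tag{3.2}$$
*If moreover $\overline\varphi$ is a solution and $h:=\varphi^t-\overline\varphi$ satisfies $\max_i\operatorname{osc}h_i\le D$ and $\sum_i\operatorname{Var}_{m_i}(h_i)\le\Lambda\Delta_t$, then*
$$\Delta_t\le N^2(D+2\Lambda)\,\delta_t. \tag{3.3}$$

*Proof.* Put $\rho=e^{-\xi_s}$. The left side of (3.1) equals $\int(\rho-1-\log\rho)\,dm_{i(s)}$, and both squared norms equal $\int(\sqrt\rho-1)^2\,dm_{i(s)}$. Hence (3.1) follows from $\log\rho\le2(\sqrt\rho-1)$.

Since $\rho_i[\psi^{Nt+i}]=1$, the triangle inequality in $L^2(K(x_i,\cdot)\,m_{-i})$, followed by (3.1) and Cauchy–Schwarz, gives
$$\big\|\sqrt{\rho_i[\varphi^t]}-1\big\|_2^2\le\big\|e^{\oplus\psi^{Nt}/2}-e^{\oplus\psi^{Nt+i}/2}\big\|_{L^2(R)}^2\le i\,\delta_t .$$
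The left side vanishes for $i=N$. Summing over $i<N$ gives (3.2).

Finally, write $\rho_i=\rho_i[\varphi^t]$ and $f_i=h_i-\int h_i\,dm_i$, so that $|f_i|\le D$. We use the convexity of $F$, the equality $\int\rho_i\,dm_i=1$, and the identity $\rho-1=(\sqrt\rho-1)^2+2(\sqrt\rho-1)$:
$$\Delta_t\le\sum_i\int f_i(\rho_i-1)\,dm_i\le D\mathcal E_t+2\sqrt{\Lambda\Delta_t\mathcal E_t}\le(D+2\Lambda)\mathcal E_t+\frac{\Delta_t}2 .$$
Together with (3.2), this proves (3.3). □

The next lemma recovers $h$ from $\oplus h$. It rests on the Fredholm structure of the linearized system, which Carlier and Laborde [6] used for bounded costs. The case $p=2$ is the closed sum property of [14] for the measure $R$. From now on, $C$ denotes a finite constant that may change from line to line.

**Lemma 3.2.** *The space $\mathcal N$ is a finite-dimensional subspace of $E^\infty$, and for $p=1,2$,*
$$\operatorname{dist}_p(h,\mathcal N)\le C\|\oplus h\|_{L^p(R)}\qquad\text{for all }h\in E^p. \tag{3.4}$$

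*Proof.* Define $(Ah)_i:=K_i^{-1}\int K\,(\oplus h)\,dm_{-i}$. By Jensen's inequality and (H2), $\|Ah\|_p\le C\|\oplus h\|_{L^p(R)}$. Write $A=I+T+T'$, where
$$(Th)_i=\frac1{K_i}\sum_{j\ne i}\int\min(K_{ij},M)\,h_j\,dm_j,\qquad(T'h)_i=\frac1{K_i}\sum_{j\ne i}\int(K_{ij}-M)_+\,h_j\,dm_j .$$
By Schur's test, $T'$ has norm at most $N\eta(M)/\kappa$ on $E^1$, $E^2$ and $E^\infty$. Fix $M$ so that this is at most $1/2$. The Neumann series $U=(I+T')^{-1}$ is then bounded on all three spaces. The kernel of $T$ is bounded, so $T$ is compact on $E^2$ and bounded from $E^1$ to $E^\infty$. We obtain
$$h=u+v,\quad u:=UAh,\quad v:=-UTh,\qquad\|u\|_p\le C\|\oplus h\|_{L^p(R)},\quad\|v\|_\infty\le C\|h\|_1. \tag{3.5}$$
If $h\in\mathcal N$, then $h=-UTh$. Hence $\mathcal N\subset E^\infty$, and $\mathcal N$ is finite-dimensional because $UT$ is compact on $E^2$.

If (3.4) failed for $p=2$, there would be unit vectors $h^n\in\mathcal N^\perp$ with $\oplus h^n\to0$ in $L^2(R)$. By (3.5) and compactness, a subsequence would converge in $E^2$. Its limit would be a unit vector of $\mathcal N\cap\mathcal N^\perp$, which is impossible.

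For $p=1$, we may assume $\|h\|_1=\operatorname{dist}_1(h,\mathcal N)$. Put $\sigma=\|\oplus h\|_{L^1(R)}$. By (3.5), $\|u\|_1\le C\sigma$, so $\|\oplus v\|_{L^1(R)}\le C\sigma$. The case $p=2$ gives
$$\operatorname{dist}_2(v,\mathcal N)^2\le C\|\oplus v\|_{L^1(R)}\|v\|_\infty\le C\sigma\|h\|_1 .$$
Therefore $\|h\|_1\le C\sigma+C\sqrt{\sigma\|h\|_1}$, and so $\|h\|_1\le C\sigma$. □

We shall use the following consequence of (H1) and (H2) twice. For every $L$ there is $B>0$ such that, for all $i$,
$$\|h\|_1\le L\quad\Longrightarrow\quad\int K\,\mathbf 1_{\{\sum_{j\ne i}h_j\ge-B\}}\,dm_{-i}\ge\frac\kappa2\quad m_i\text{-a.e.} \tag{3.6}$$
Indeed, outside the set in question, some $h_j$ with $j\ne i$ is below $-B/N$. By Markov's inequality and (2.1), the integral of $K$ over this region is at most $MNL/B+N\eta(M)$. It suffices to choose first $M$ and then $B$ large.

We now show that the zero-pattern condition, although purely qualitative, implies a coercivity inequality.

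**Lemma 3.3.** *Suppose that some $\pi\in\Pi$ has the same null sets as $R$. Then $\ell$ vanishes on $\mathcal N$, and*
$$\operatorname{dist}_1(h,\mathcal N)\le C\Big(\int(\oplus h)_+\,dR+\ell(h)_-\Big)\qquad\text{for all }h\in E^1. \tag{3.7}$$

*Proof.* The first claim follows from $\ell(h)=\int\oplus h\,d\pi$. Both sides of (3.7) are therefore invariant under $\mathcal N$, and they are positively homogeneous. If (3.7) fails, there are $h^n$ with
$$\|h^n\|_1=\operatorname{dist}_1(h^n,\mathcal N)=1,\qquad\int(\oplus h^n)_+\,dR\to0,\qquad\liminf_n\ell(h^n)\ge0 .$$

We first truncate from above. Take $B$ from (3.6) with $L=1$. Then
$$\frac\kappa2\int(h_i^n-B)_+\,dm_i\le\int(\oplus h^n)_+\,dR\to0,$$
so $g_i^n:=\min(h_i^n,B)$ satisfies $\|g^n-h^n\|_1\to0$. The functions $(\oplus g^n)_+$ are bounded by $NB$ and tend to $0$ in $R$-measure. Since $\pi\ll R$, they tend to $0$ in $L^1(\pi)$. As $\liminf_n\ell(g^n)\ge0$, it follows that
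$$\int|\oplus g^n|\,d\pi=2\int(\oplus g^n)_+\,d\pi-\ell(g^n)\to0 .$$

Next we truncate from below, setting $f_i^n:=\max(g_i^n,-NB)$. Integrating the inequality $(g_i^n+NB)_-\le(\oplus g^n)_-$ against $\pi$ shows that $\|f^n-g^n\|_1\to0$. Thus $\oplus f^n$ is uniformly bounded and tends to $0$ in $L^1(\pi)$. Since $R\ll\pi$, it tends to $0$ in $L^1(R)$. Hence $\oplus h^n\to0$ in $L^1(R)$, which contradicts (3.4). □

Along the algorithm, bounds in $E^1$ improve to bounds in $E^\infty$ after two sweeps.

**Lemma 3.4.** *If $\sup_s\operatorname{dist}_1(\psi^s,\mathcal N)<\infty$, then $\operatorname{dist}_\infty(\psi^s,\mathcal N)$, $\|\oplus\psi^s\|_{L^\infty(R)}$ and $\|\xi_s\|_\infty$ are bounded uniformly in $s$.*

*Proof.* Choose $\nu^s\in\mathcal N$ with $\|\psi^s-\nu^s\|_1\le C$. Let $\nu=\nu^s-\nu^{s-1}$ and $i=i(s)$. For $j\ne i$ we have $\psi_j^s=\psi_j^{s-1}$, so $\|\nu_j\|_1\le C$. Since $\oplus\nu=0$ $R$-a.e.,
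$$\kappa\|\nu_i\|_1\le\int|\nu_i|\,dR\le\sum_{j\ne i}\int|\nu_j|\,dR\le C .$$
Hence $\|\nu^s-\nu^{s-1}\|_1\le C$.

Fix $s$, and put $\chi^r:=\psi^r-\nu^s$ for $s\le r\le s+2N$. These vectors are bounded in $E^1$, uniformly in $s$. For $r>s$ they satisfy (2.4) with $i=i(r)$, because $\rho_i$ is invariant under $\mathcal N$. By (3.6), each updated component obeys $\chi^r_{i(r)}\le B+\log(2/\kappa)$. So for $r\ge s+N$, all components of $\chi^r$ obey this upper bound. Since the $K_i$ are bounded, (2.4) then bounds from below the components updated at the times $s+N<r\le s+2N$. Thus $\|\chi^{s+2N}\|_\infty\le C$.

The first $2N$ iterates are bounded, so the first claim follows, and it implies the second. The third follows from $\xi_s=\oplus\psi^s-\oplus\psi^{s-1}$ and (H2). □

**Proposition 3.5.** *Suppose that $\ell$ vanishes on $\mathcal N$ and that $\sup_s\operatorname{dist}_1(\psi^s,\mathcal N)<\infty$. Then there are a solution $\overline\varphi$ and constants $C<\infty$ and $q\in(0,1)$, with $q$ independent of $\varphi^0$, such that*
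$$\|\varphi^t-\overline\varphi\|_\infty^2+F(\varphi^t)-F(\overline\varphi)\le Cq^t\qquad\text{for all }t\ge0. \tag{3.8}$$

*Proof. Step 1: a solution exists.* Both $F$ and the $\rho_i$ are invariant under $\mathcal N$. By Lemma 3.4, there is a sequence $\chi^t\in\varphi^t+\mathcal N$ that is bounded in $E^\infty$. Hence $F(\varphi^t)$ is bounded below and $\delta_t\to0$. By (3.2), $\rho_i[\chi^t]\to1$ in $L^1(m_i)$. For any $\varphi\in E^\infty$, convexity gives
$$F(\chi^t)\le F(\varphi)+\sum_i\int(\chi_i^t-\varphi_i)(\rho_i[\chi^t]-1)\,dm_i=F(\varphi)+o(1),$$
so $\chi^t$ is a minimizing sequence. A closed ball of $E^\infty$ is weakly compact in $E^2$. On such a ball $F$ is convex and $E^2$-continuous, hence weakly lower semicontinuous. Therefore $F$ has a minimizer. We fix one, $\varphi^*$, independently of $\varphi^0$.

*Step 2: the gap decays linearly.* The numbers $D_t:=\operatorname{dist}_\infty(\varphi^t-\varphi^*,\mathcal N)$ are bounded. Let $h$ be the orthogonal projection of $\varphi^t-\varphi^*$ onto $\mathcal N^\perp$ in $E^2$, so that $\varphi^t-h$ is a solution. This projection is bounded on $E^\infty$, because $\mathcal N$ is a finite-dimensional subspace of $E^\infty$. Hence $\|h\|_\infty\le CD_t$. By (3.4) and (2.3),
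$$\|h\|_2^2\le C\int(\oplus h)^2\,dQ_{\varphi^*}\le C(1+D_t)\Delta_t .$$
Now (3.3) provides $C_1>1$, independent of $\varphi^0$, such that
$$\Delta_{t+1}\le\Big(1-\frac1{C_1(1+D_t)}\Big)\Delta_t,\qquad t\ge1. \tag{3.9}$$
In particular $\Delta_t\le Cq^t$ for some $q\in(0,1)$, which for the moment may depend on $\varphi^0$.

*Step 3: uniform convergence.* Suppose that $\Delta_t\le Cq^t$, and put $\gamma=q^{1/(2N)}$. By (3.1) and Lemma 3.4, $\|\xi_s\|_1\le C\gamma^s$. For $s>N$ and $i=i(s)$ we have $\rho_i[\psi^{s-N}]=1$, and therefore
$$e^{-\xi_s}-1=\int Ke^{\oplus\psi^{s-N}}\Big(\exp\Big(\sum_{s-N<r<s}\xi_r\Big)-1\Big)\,dm_{-i}.$$
By Lemma 3.4 and (2.1), there is $C_2$, independent of $s$ and $M$, such that
$$\|\xi_s\|_\infty\le C_2\sum_{s-N<r<s}\big(M\|\xi_r\|_1+\eta(M)\|\xi_r\|_\infty\big).$$
Choose $M$ with $C_2N\gamma^{-N}\eta(M)\le1/2$. The numbers $u_s:=\gamma^{-s}\|\xi_s\|_\infty$ then satisfy $u_s\le C+\frac12\max_{s-N<r<s}u_r$, so they are bounded. Thus $\psi^s$ converges in $E^\infty$ at rate $\gamma^s$. Its limit $\overline\varphi$ is a solution by (2.4), and (3.8) holds.

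*Step 4: a common ratio.* By (2.3), $\overline\varphi-\varphi^*\in\mathcal N$, so $D_t\to0$. By (3.9), Step 3 therefore applies with $q=1-1/(2C_1)$. □

We can now state the main result.

**Theorem 3.6.** *Assume (H1) and (H2). The following are equivalent.*

1. *Some $\pi\in\Pi$ has the same null sets as $R=e^{-c}m$.*
2. *The Schrödinger system (2.2) has a bounded solution.*
3. *There is $q\in(0,1)$ such that, for every $\varphi^0\in E^\infty$, the Sinkhorn iterates satisfy (3.8) for some solution $\overline\varphi$ and some constant $C$.*
4. *For some $\varphi^0\in E^\infty$, one has $\sum_t\sqrt{F(\varphi^t)-F(\varphi^{t+1})}<\infty$.*

*In particular, all four hold if $c<+\infty$ $m$-almost everywhere.*

*Proof.* Assume 1. For $s\ge1$, $Q_{\psi^s}$ is a probability measure, so
$$\int(\oplus\psi^s)_+\,dR\le1,\qquad\ell(\psi^s)=1-F(\psi^s)\ge1-F(\varphi^0).$$
By Lemma 3.3, the hypotheses of Proposition 3.5 hold, which gives 3. Clearly 3 implies 2 and 4. Also 2 implies 1, with $\pi=Q_{\overline\varphi}$.

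Assume 4. By (3.1) and Cauchy–Schwarz,
$$\sum_s\|e^{-\xi_s/2}-1\|_2\le\sum_t\sqrt{N\delta_t}<\infty .$$
For each $i$, the series $\sum_{i(s)=i}|e^{-\xi_s/2}-1|$ thus converges $m_i$-a.e., and so does $\sum_{i(s)=i}|\xi_s|$. Hence $\psi_i^s$ converges a.e. to a finite function $\psi_i$. By (3.1) again, $e^{\oplus\psi^s/2}$ is a Cauchy sequence in $L^2(R)$. It follows that $Q_{\psi^s}$ converges in total variation to $\pi:=e^{\oplus\psi}R$, which has the same null sets as $R$. Passing to the limit along $i(s)=i$ shows that the $i$-th marginal of $\pi$ is $m_i$. This proves 1.

For the last assertion, take $\pi=m$. □

**Remark 3.7.** If condition 1 fails, then no bounded initialization gives $\Delta_t=O(t^{-p})$ with $p>1$. Indeed $\sum_{2^k\le t<2^{k+1}}\sqrt{\delta_t}\le(2^k\Delta_{2^k})^{1/2}$, so such a bound would imply condition 4.

**Remark 3.8.** Assumption (H1) cannot be replaced by boundedness of the $K_i$. Take $N=2$, uniform measures on $\{0,1\}$, and $c=\omega\mathbf 1_{x_1\ne x_2}$. A direct computation shows that $u_t:=\varphi_2^t(0)-\varphi_2^t(1)$ satisfies
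$$\tanh(u_{t+1}/2)=\tanh^2(\omega/2)\,\tanh(u_t/2). \tag{3.10}$$
Now take disjoint copies of this example, the $n$-th with mass $2^{-n}$ and $\omega=n$. Set $K=0$ between different copies, and rescale $K$ on each copy so that $K_1=K_2=1$. Then $0$ is a solution. If $u_0=1$ on every copy, then $u_t\to0$ on each copy, but not uniformly in $n$.

## 4 Repulsive pair interactions

We now consider costs of the form
$$c(x)=b(x)+\sum_{i<j}w_{ij}(x_i,x_j). \tag{4.1}$$
Here $b:X\to\mathbb R$ is measurable and changes by at most $\omega_0$ when one coordinate is changed. The $w_{ij}$ are measurable with values in $[0,+\infty]$, and we put $w_{ji}(x_j,x_i):=w_{ij}(x_i,x_j)$. Up to and including Theorem 4.4, we assume that for some $\omega_1>0$ and $0\le a<1/N$,
$$\int\min\Big(1,\frac{w_{ij}(x_i,x_j)}{\omega_1}\Big)\,dm_j(x_j)\le a\qquad\text{for all }i\ne j\text{ and all }x_i. \tag{4.2}$$
Set
$$\omega:=\omega_0+\omega_1,\qquad\Omega:=\sum_i\operatorname{osc}\varphi_i^0 .$$
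Adding a constant to $b$ only shifts $\psi_1^s$, $s\ge1$, by a constant, and it leaves $\Delta_t$ unchanged for $t\ge1$. We may therefore assume $0\le b\le N\omega_0$. Then $K\le1$, and (H1) holds.

If $i\notin J$ and the points $(x_j)_{j\in J}$ are fixed, then
$$m_i\Big\{x_i:\sum_{j\in J}w_{ij}(x_i,x_j)>\omega_1\Big\}\le|J|\,a, \tag{4.3}$$
because the indicator of this set is at most $\sum_{j\in J}\min(1,w_{ij}/\omega_1)$.

The next lemma is an explicit substitute for Lemma 3.3. Its proof adapts the greedy argument used for the fractional multipartite Hajnal–Szemerédi theorem, see Lo and Markström [18]. We write $f^\downarrow$ for the nonincreasing rearrangement of $f$ on $(0,1)$.

**Lemma 4.1.** *Let $\varphi\in E^\infty$. For every ordering $i_1,\dots,i_N$ of the indices and every $x_{i_1}$,*
$$\int Ke^{\sum_{j\ne i_1}\varphi_j}\,dm_{-i_1}\ge e^{-N\omega}\prod_{k=2}^N\int_{(k-1)a}^1e^{\varphi_{i_k}^\downarrow(u)}\,du. \tag{4.4}$$
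*In particular (H2) holds. Moreover, if $\theta\in[1/2,1)$, $\theta>Na$ and $\lambda_i:=\varphi_i^\downarrow(\theta)$, then*
$$\frac{1-\theta}\theta\sum_i\|\varphi_i-\lambda_i\|_1\le\log Q_\varphi(X)-\ell(\varphi)+N\big(\omega+1-\log(\theta-Na)\big). \tag{4.5}$$

*Proof.* Restrict the integral in (4.4) to configurations with $\sum_{l<k}w_{i_ki_l}\le\omega_1$ for all $k\ge2$. On this set $c\le N\omega$. Given the earlier coordinates, the $k$-th constraint removes a set of $x_{i_k}$ of measure at most $(k-1)a$, by (4.3). The integral of $e^f$ outside a set of measure at most $u$ is at least $\int_u^1e^{f^\downarrow}$. Integrating successively in $x_{i_N},\dots,x_{i_2}$ gives (4.4). The choice $\varphi=0$ gives (H2).

The interval $I_k=((k-1)a,\,k\theta/N)$ has length at least $k(\theta-Na)/N$, and $J_k=((k-1)\theta/N,\,k\theta/N)$ is a right end segment of it. The mean of $f^\downarrow$ over $I_k$ is thus at least its mean over $J_k$. Jensen's inequality on $I_k$ gives
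$$\log\int_{(k-1)a}^1e^{f^\downarrow}\ge\log\frac{k(\theta-Na)}N+\frac N\theta\int_{J_k}f^\downarrow .$$
Multiply (4.4) by $e^{\varphi_{i_1}}$ and integrate, which adds the factor $k=1$ to the product. Take logarithms and average over the $N$ cyclic orderings, in which each index occupies each position once. Since $N!\ge(N/e)^N$, we get
$$\log Q_\varphi(X)\ge-N\big(\omega+1-\log(\theta-Na)\big)+\sum_i\frac1\theta\int_0^\theta\varphi_i^\downarrow .$$
To obtain (4.5), it remains to note that
$$\frac1\theta\int_0^\theta\varphi_i^\downarrow-\int\varphi_i\,dm_i=\frac{1-\theta}\theta\int_0^\theta(\varphi_i^\downarrow-\lambda_i)+\int_\theta^1(\lambda_i-\varphi_i^\downarrow)\ge\frac{1-\theta}\theta\|\varphi_i-\lambda_i\|_1 .\qquad\square$$

We record two simple facts. Since $K\le1$, (2.4) gives $\psi_1^1\ge-\sum_{j\ge2}\operatorname{ess\,sup}\varphi_j^0$. As $\ell(\psi^s)=1-F(\psi^s)$ is nondecreasing for $s\ge1$,
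$$\ell(\psi^s)\ge-\Omega,\qquad s\ge1. \tag{4.6}$$
Next, put $W_i(y,z):=\sum_{j\ne i}w_{ij}(y,z_j)$. For $x,y\in X_i$ and $z\in X_{-i}$, (4.1) gives
$$W_i(y,z)\le\omega_1\quad\Longrightarrow\quad K(y,z)\ge e^{-\omega}K(x,z). \tag{4.7}$$

**Lemma 4.2.** *If $a\le1/(8N)$, then $\operatorname{osc}\varphi_i^t\le2\Omega+3N(1+\omega)$ for all $i$ and all $t\ge1$.*

*Proof.* It suffices to bound $\operatorname{osc}\varphi_i$ when $\varphi=\psi^s$, $s\ge1$ and $i=i(s)$. Take $\theta=1/2$ in Lemma 4.1. Since $3/8>1/e$, (4.5) and (4.6) give $\sum_j\|\varphi_j-\lambda_j\|_1\le\Omega+N(\omega+2)$. Using (4.6) again,
$$-\sum_j\lambda_j\le2\Omega+N(\omega+2).$$
We also have $\int_{1/8}^1e^{\varphi_j^\downarrow}\ge\frac38e^{\lambda_j}\ge e^{\lambda_j-1}$. Thus (2.4) and (4.4) yield
$$\varphi_i-\lambda_i\le N\omega+N-1-\sum_j\lambda_j\le2\Omega+2N\omega+3N-1 .$$

For the lower bound, note that for each $z$ the set $\{y:W_i(y,z)\le\omega_1\}$ has measure at least $7/8$. By (4.7) and (2.4), for a.e. $x$,
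$$1=Q_\varphi(X)\ge e^{-\omega}e^{\lambda_i-1}\int K(x,z)\,e^{\sum_{j\ne i}\varphi_j(z_j)}\,dm_{-i}(z)=e^{\lambda_i-\omega-1-\varphi_i(x)} .$$
Hence $\varphi_i-\lambda_i\ge-\omega-1$, and the claim follows. □

The variance estimate comes from a Doeblin-type overlap argument. It uses the marginal constraints in place of pointwise bounds on the potentials, so the bound of Lemma 4.2 is never exponentiated.

**Lemma 4.3.** *Let $a\le1/(8N)$, let $\overline\varphi$ be a solution, and let $h\in E^\infty$ with $\operatorname{osc}h_i\le D$. Then*
$$\operatorname{Var}_{m_i}(h_i)\le2(4+D)\,e^\omega\big(F(\overline\varphi+h)-F(\overline\varphi)\big).$$

*Proof.* Let $p(x,z)$, for $x\in X_i$ and $z\in X_{-i}$, be the density of $Q_{\overline\varphi}$ with respect to $m$. Then $\int p(x,z)\,dm_{-i}(z)=1$ for a.e. $x$. Define
$$\Gamma(x,y):=\int\min\big(p(x,z),p(y,z)\big)\,dm_{-i}(z),\qquad\beta(x,y):=\int\mathbf 1_{\{W_i(x,z)>\omega_1\}}\,p(y,z)\,dm_{-i}(z).$$
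If $\overline\varphi_i(x)\ge\overline\varphi_i(y)$, then (4.7) gives $p(x,z)\ge e^{-\omega}p(y,z)$ whenever $W_i(x,z)\le\omega_1$. Exchanging $x$ and $y$ if necessary, we find
$$\Gamma(x,y)\ge e^{-\omega}\big(1-\beta(x,y)-\beta(y,x)\big)\quad\text{a.e.}$$
By (4.3), $\int\beta(x,y)\,dm_i(x)\le1/8$. Since $Q_{\overline\varphi}\in\Pi$, we also have
$$\int\beta(x,y)\,dm_i(y)\le\sum_{j\ne i}\int\min\big(1,w_{ij}(x,z_j)/\omega_1\big)\,dm_j(z_j)\le\frac18 .$$
Let $f=h_i-\int h_i\,dm_i$ and $V=\int f^2\,dm_i$. Double integrals below are taken with respect to $m_i\otimes m_i$. From $(f(x)-f(y))^2\le2f(x)^2+2f(y)^2$ we get $\iint(f(x)-f(y))^2\beta\le V/2$. Therefore
$$\iint(f(x)-f(y))^2\,\Gamma\ge e^{-\omega}(2V-V)=e^{-\omega}V .$$

On the other hand, $u\mapsto u^2/(2+|u|)$ is even and convex, so (2.3) implies $\Phi(u)+\Phi(v)\ge(u-v)^2/(4+|u-v|)$. Hence
$$(f(x)-f(y))^2\le(4+D)\big(\Phi(\oplus h(x,z))+\Phi(\oplus h(y,z))\big).$$
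Multiplying by $\min(p(x,z),p(y,z))$ and integrating in $x$, $y$ and $z$ gives
$$\iint(f(x)-f(y))^2\,\Gamma\le2(4+D)\int\Phi(\oplus h)\,dQ_{\overline\varphi}.$$
We conclude by (2.3). □

**Theorem 4.4.** *Let $c$ be of the form (4.1), and assume (4.2) with $a<1/N$. Then (H1), (H2) and the four conditions of Theorem 3.6 hold, and the solution is unique up to constants summing to zero. If $a\le1/(8N)$, then $\Delta_1\le\Omega+N(\omega+2)$ and*
$$\Delta_{t+1}\le\Big(1-\frac{e^{-\omega}}{12N^3\big(\Omega+3N(1+\omega)\big)}\Big)\Delta_t\qquad\text{for all }t\ge1. \tag{4.8}$$

*Proof.* Assumptions (H1) and (H2) were checked above. Fix $\theta$ as in Lemma 4.1 and let $\nu\in\mathcal N$. Apply (4.5) to $\tau\nu$, $\tau\in\mathbb R$, for which $Q_{\tau\nu}=R$. Letting $\tau\to\pm\infty$ shows first that $\ell(\nu)=0$, and then that each $\nu_i$ is constant. So $\mathcal N$ consists of the constants summing to zero, and uniqueness follows from (2.3).

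For $\varphi=\psi^s$ with $s\ge1$, (4.5) and (4.6) bound both $|\ell(\varphi)|$ and $\sum_i\|\varphi_i-\lambda_i\|_1$, uniformly in $s$. They therefore bound $|\sum_i\lambda_i|$, and hence $\operatorname{dist}_1(\psi^s,\mathcal N)$. Proposition 3.5 gives condition 3 of Theorem 3.6.

Now let $a\le1/(8N)$, and let $\overline\varphi$ be the limit of the iterates started at $0$. By Lemma 4.2, $\operatorname{osc}\overline\varphi_i\le3N(1+\omega)$. By Lemmas 4.2 and 4.3, inequality (3.3) applies with
$$D=2\Omega+6N(1+\omega),\qquad\Lambda=2N(4+D)e^\omega .$$
Since $N\ge2$ and $D\ge12$,
$$N^2(D+2\Lambda)\le N^3e^\omega\Big(\frac D2+16+4D\Big)\le6N^3e^\omega D,$$
which gives (4.8). Finally, $\Delta_1=\ell(\overline\varphi)-\ell(\varphi^1)\le N(\omega+2)+\Omega$, by (4.5) with $\theta=1/2$ and by (4.6). □

For the Coulomb cost, condition 1 of Theorem 3.6 can be checked directly, without (4.2). The value $1/N$ below is also the known threshold for finiteness of the unregularized problem, see Colombo, Di Marino and Stra [9].

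**Theorem 4.5.** *Let $m_1,\dots,m_N$ be Borel probability measures on $\mathbb R^d$, let $\alpha,\varepsilon>0$, and let*
$$c(x)=\frac1\varepsilon\sum_{i<j}|x_i-x_j|^{-\alpha}.$$

*(a) If $\sum_im_i(\{z\})<1$ for every $z\in\mathbb R^d$, then (H1), (H2) and the four conditions of Theorem 3.6 hold. In particular, the Sinkhorn iterates converge linearly in $L^\infty$ from every bounded initialization.*

*(b) Suppose that all $m_i$ equal a measure $\mu$ whose support has more than $N$ points. Then (H1) and (H2) hold, and the four conditions hold if and only if $\mu(\{z\})<1/N$ for every $z$.*

*Proof.* The kernel $K$ is continuous and at most $1$, so (H1) holds. It is positive exactly on the set $G$ of configurations of distinct points. Let $G_z\subset G$ consist of the configurations that avoid $z$.

By dominated convergence, $K_i$ is continuous and has a limit at infinity. This limit is obtained by deleting the interactions of the $i$-th particle, so it is at least $\sup K_i$. Moreover $K_i(z)>0$ if $m(G_z)>0$. Hence (H2) holds as soon as
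$$m(G_z)>0\quad\text{for every }z. \tag{4.9}$$

(a) For the measure $\sum_im_i$, every point has a neighbourhood of mass less than $1$, and the complement of a large ball also has mass less than $1$. By compactness, there is a finite Borel partition $A_1,\dots,A_n$ of $\mathbb R^d$ with $\sum_im_i(A_k)<1$ for all $k$.

Consider probability measures $\mu_i\ll m_i$ with $\sum_i\mu_i(A_k)\le1$ for all $k$. The matrix $(\mu_i(A_k))_{i,k}$ can be completed to a doubly stochastic matrix by adding $n-N$ rows. By the Birkhoff–von Neumann theorem, it is a convex combination, with weights $p_\sigma>0$, of the matrices of injections $\sigma:\{1,\dots,N\}\to\{1,\dots,n\}$. The measure
$$\pi':=\sum_\sigma p_\sigma\bigotimes_i\mu_i(\,\cdot\mid A_{\sigma(i)})$$
has marginals $\mu_i$. It is absolutely continuous with respect to $m$ and concentrated on $G$, so $\pi'\ll R$.

Taking $\mu_i=m_i$, we get $\pi'(G_z)=1-\sum_im_i(\{z\})>0$, which proves (4.9). Next take $\mu_i=(1-\tau K_i)m_i/(1-\tau R(X))$, which is admissible for small $\tau>0$. Then $\tau R+(1-\tau R(X))\pi'$ belongs to $\Pi$ and has the same null sets as $R$.

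(b) Given $z$, choose $N$ disjoint balls that avoid $z$ and are centred at points of the support of $\mu$. Their product lies in $G_z$, so (4.9) holds, and $R(G_z)>0$. Sufficiency follows from (a). Conversely, if $\pi\in\Pi$ has the same null sets as $R$, then $\pi$ is concentrated on $G$, and $0<\pi(G_z)=1-N\mu(\{z\})$. □

**Remark 4.6.** When $\varphi^0=0$, the ratio in (4.8) is $1-e^{-\omega}/(36N^4(1+\omega))$. Here are three cases.

- *Coulomb and Riesz costs.* For atomless marginals, choose $r>0$ such that all balls of radius $r$ have $m_i$-mass at most $1/(16N)$ for all $i$. Then one can take $\omega=16N/(\varepsilon r^\alpha)$. If $P:=\max_i\sup_z\int|z-y|^{-\alpha}\,dm_i(y)$ is finite, one can take $\omega=8NP/\varepsilon$.
- *Hard spheres.* Let $b=0$, and let $w_{ij}$ be $+\infty$ when $|x_i-x_j|<r$ and $0$ otherwise. If all balls of radius $r$ have $m_i$-mass at most $1/(8N)$ for all $i$, then letting $\omega_1\to0$ gives the ratio $1-1/(36N^4)$.
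- *Bounded costs.* With $w_{ij}=0$ one can take $\omega=2\|c\|_\infty$. The resulting ratio is smaller than that of [5] whenever $\|c\|_\infty\ge1/2$.

**Remark 4.7.** The threshold $a<1/N$ in Theorem 4.4 is optimal. On $\{0,\dots,N\}$, let every $m_i$ give mass $1/N$ to $0$ and mass $(N-1)/N^2$ to each other point. Let $b=0$, and let $w_{ij}$ be $+\infty$ on the diagonal and $0$ elsewhere. Then (4.2) holds with $a=1/N$, and the proof of Theorem 4.5(b) shows that condition 1 fails.

The exponent in the factor $e^{-\omega}$ of (4.8) is also optimal. In the two-point example (3.10) with $u_0\ne0$, the gap $\Delta_t$ is asymptotic to a positive multiple of $u_t^2$, so $\Delta_{t+1}/\Delta_t\to\tanh^4(\omega/2)\ge1-8e^{-\omega}$. We do not claim that the polynomial factor in (4.8) is optimal.
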